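# Oscillating Modes in a Compressible Velocity Field: A Wedge Containing the Spectrum of the Fokker-Planck Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the potential part of a flow can widen the wedge $|\mathrm{Im}\,\lambda|\le Q|\mathrm{Re}\,\lambda|$ that contains the eigenvalues of the Fokker-Planck operator. Let $P_1$ and $P_2$ be the $L^d$ norms of the transverse and longitudinal parts of a smooth velocity field, in units of the diffusivity. For a periodic cube in dimension $d\ge2$ we prove $Q\le C_dP_1(1+P_1+P_2)^{d-1}$, which is optimal up to the constant when $P_1\le1+P_2$. For a flow on the plane, observed inside an absorbing wall, we prove $Q\le P_1/(2\sqrt\pi)+P_1P_2/(4\pi^2)$, where the last constant is best possible. For Gaussian flows in an absorbing disc, with the weak-disorder limit taken before the cut-off is removed, the large-deviation rate for $Q>q$ grows linearly in $q$ if both parts are present, and at least quadratically if the flow is incompressible.

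---

Particles diffusing in a potential relax without oscillating, while particles carried by a circulating flow may oscillate many times. The difference shows in the eigenvalues $\lambda=x+iy$ of the Fokker-Planck (FP) operator

$$\mathcal Ln=D\nabla^2n-\nabla\cdot(\mathbf Vn),\tag{1}$$

where $D$ is a constant diffusivity and $\mathbf V$ a real, steady velocity field. Let $Q$ be the supremum of $|y|/|x|$ over the non-zero eigenvalues. It is the slope of the narrowest wedge, with apex at the origin, that contains the spectrum. No mode completes more than $Q/2\pi$ oscillations in one decay time.

Chalker and Wang [1] studied Eq. (1) for a Gaussian field whose transverse and longitudinal parts have strengths $\Gamma_1$ and $\Gamma_2$. In the self-consistent Born approximation they found a wedge-shaped spectrum, with a width proportional to $\Gamma_1$ and independent of $\Gamma_2$. Tails beyond such mean-field boundaries were later treated by saddle-point methods [2]. The absence of $\Gamma_2$ suggests a question that seems not to have been asked. A potential flow produces no oscillation by itself, but by how much can it prolong the oscillations produced by a transverse flow?

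For incompressible flow, Sobolev's inequality, or Wente's [3] if $d=2$, bounds $Q$ by a multiple of $\|\mathbf V\|_d/D$. For compressible flow, energy estimates confine the spectrum to a parabola. To pass from a parabola to a wedge one needs the spectral gap. Sinks can make this gap exponentially small, and the exponentially small eigenvalues need not be real [4].

More is known for finite Markov chains. With $N$ states, $Q\le\cot(\pi/N)$, by the theorem of Dmitriev and Dynkin [5]. Ohga, Ito and Kolchinsky [6] bounded $2\pi Q$ by the largest affinity of a cycle, and named continuous systems as a direction for further work. They have since treated diffusion on a circle [7]. In higher dimensions the affinity becomes the circulation $D^{-1}\oint\mathbf V\cdot d\mathbf r$, which no $L^d$ norm controls.

Here we obtain a continuum counterpart of these bounds, in which $\int|\mathbf V/D|^d$ takes the place of the number of states. The potential part turns out to multiply the effect of the transverse part, by a power of its norm.

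We take $d\geq2$ and write $\mathbf V=\mathbf V_1+\mathbf V_2$, with both parts smooth, $\nabla\cdot\mathbf V_1=0$ and $\mathbf V_2=\nabla\phi$. In a periodic cube, $\phi$ is periodic and any mean flow belongs to $\mathbf V_1$. Define the dimensionless strengths

$$P_j=\frac1D\Big(\int|\mathbf V_j|^d\,d^dr\Big)^{1/d}.\tag{2}$$

Like $Q$, they are unchanged by a rescaling of lengths. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$.

**Result 1.** *In a periodic cube,*

$$Q\le CP_1(1+P_1+P_2)^{d-1},\tag{3}$$

*and for $d=2$ also $Q\le CP_1(1+P_2)$. Conversely, given $\bar P_2\ge0$ and $0<\bar P_1\le1+\bar P_2$, there is a periodic flow with $P_j\le\bar P_j$ and*

$$Q\ge c\bar P_1(1+\bar P_2)^{d-1}.\tag{4}$$

**Result 2.** *Let $d=2$, let $\mathbf V_1,\mathbf V_2$ be square-integrable on the plane, and take the norms (2) over the plane. In any smooth bounded domain with an absorbing wall, $n=0$,*

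$$Q\le\frac{P_1}{2\sqrt\pi}+\frac{P_1P_2}{4\pi^2}.\tag{5}$$

*For a disc, $1/4\pi^2$ cannot be reduced, whatever the coefficient of the first term.*

For the third result, take the ensemble of Ref. [1] in $d=2$, with zero mean and

$$\langle V_\alpha(\mathbf r)V_\beta(0)\rangle=\epsilon\int_{|\mathbf k|<\Lambda}d^2k\,e^{i\mathbf k\cdot\mathbf r}\big[\Gamma_1(\delta_{\alpha\beta}-\hat k_\alpha\hat k_\beta)+\Gamma_2\hat k_\alpha\hat k_\beta\big],\tag{6}$$

and observe it in a fixed absorbing disc. Define lower and upper rates

$$I_-(q)=\inf_\Lambda\liminf_{\epsilon\to0}\,[-\epsilon\ln\mathrm{Prob}(Q>q)],\qquad I_+(q)=\limsup_{\Lambda\to\infty}\limsup_{\epsilon\to0}\,[-\epsilon\ln\mathrm{Prob}(Q>q)].$$

**Result 3.** *For $\Gamma_1>0$, $\Gamma_2\ge0$ and $q>0$,*

$$q\le D^{-1}\sqrt{2\pi\Gamma_1I_-(q)}+D^{-2}\sqrt{\Gamma_1\Gamma_2}\;I_-(q).\tag{7}$$

*Thus $I_-\ge D^2q^2/2\pi\Gamma_1$ if $\Gamma_2=0$. If $\Gamma_2>0$, then as $q\to\infty$,*

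$$(1-o(1))\frac{D^2q}{\sqrt{\Gamma_1\Gamma_2}}\le I_-(q)\le I_+(q)\le(A+o(1))\frac{D^2q}{\sqrt{\Gamma_1\Gamma_2}},\tag{8}$$

*where $A<\infty$ depends only on $\Gamma_1/\Gamma_2$ and tends to $1$ as this ratio tends to zero.*

We begin the proofs by reducing the upper bounds to an estimate for a divergence-free field. Set $D=1$, and work for now in the periodic cube. Let $\mu=e^h$ be the smooth positive stationary density, and put

$$\mathbf u=\mathbf V-\nabla h,\qquad \mathcal E(f)=\int\mu|\nabla f|^2,\qquad H=\|\nabla h\|_d .$$

Stationarity reads $\nabla\cdot(\mu\mathbf u)=0$, and $\mathcal L(\mu F)=\nabla\cdot(\mu\nabla F)-\mu\mathbf u\cdot\nabla F$. If $\mu F$ is an eigenfunction and $F=f+ig$, then multiplying by $\bar F$ and integrating gives

$$\lambda\int\mu|F|^2=-\mathcal E(f)-\mathcal E(g)-2i\int\mu f\,\mathbf u\cdot\nabla g .\tag{9}$$

This is the continuum form of an identity used in Ref. [6]. It shows that $Q$ is at most the supremum of $|\int\mu f\,\mathbf u\cdot\nabla g|$ over smooth real $f,g$ with $\mathcal E(f)=\mathcal E(g)=1$.

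For such a pair, choose $\zeta$ so that

$$\mathbf Z=\mu(f\nabla g-\nabla\zeta)$$

has zero divergence. Both $\mu\mathbf u$ and $\mathbf Z$ are orthogonal to gradients, and $\mathbf u-\mathbf V_1$ is a gradient. Hence $\int\mu f\,\mathbf u\cdot\nabla g=\int\mathbf u\cdot\mathbf Z=\int\mathbf V_1\cdot\mathbf Z$, and

$$Q\le P_1\sup_{f,g}\|\mathbf Z\|_{d'},\qquad d'=d/(d-1).\tag{10}$$

The curl of $\mathbf Z$ satisfies

$$\nabla\wedge\mathbf Z=\nabla h\wedge\mathbf Z+\mu\nabla f\wedge\nabla g,\qquad\|\mu\nabla f\wedge\nabla g\|_1\le1.\tag{11}$$

Finally, testing stationarity against $1/\mu$ gives $\int\mathbf u\cdot\nabla h=0$. So $\int|\nabla h|^2=\int\mathbf V_2\cdot\nabla h$, and

$$H\le P_2\qquad(d=2).\tag{12}$$

The method is simplest in the setting of Result 2, which we treat first. Write each $\mathbf V_j$ in terms of its potential or stream function. Subtract the mean of that function on the annulus $R<|\mathbf r|<2R$, and cut it off across the annulus. By Poincaré's inequality this changes $P_j$ by $o(1)$ as $R\to\infty$, and it leaves the flow inside the wall unchanged. We may therefore assume that $\mathbf V_1,\mathbf V_2$ have compact support.

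Regard these fields as one-forms on the Riemann sphere, and let $\mu$ be the stationary density there. The equation $\nabla\cdot(\mu\mathbf u)=0$, the right side of Eq. (9), and the $L^2$ norms of one-forms are all conformally invariant. Equation (9) holds for absorbing eigenfunctions, and these extend by zero to $H^1$ functions on the sphere. Thus Eqs. (10)-(12) hold with $\mathbf Z$ defined on the sphere. There $\mathbf Z=(-\partial_2\psi,\partial_1\psi)$ with $\psi$ single-valued, and Eq. (11) becomes

$$\nabla\cdot(\mu^{-1}\nabla\psi)=\nabla f\wedge\nabla g,\quad\text{or}\quad\nabla^2\psi=\nabla h\cdot\nabla\psi+\mu\nabla f\wedge\nabla g.\tag{13}$$

Whatever the weight $\mu$, a solution on the sphere, or a solution in a disc with zero boundary values, obeys

$$\max\psi-\min\psi\le\frac{\mathcal E(f)+\mathcal E(g)}{4\pi}\le\frac1{2\pi}.\tag{14}$$

This form of Wente's inequality and its proof come from Refs. [8]; we recall the argument. Let $G$ solve $-\nabla\cdot(\mu^{-1}\nabla G)=\delta_{\mathbf a}-\delta_{\mathbf b}$, vanishing on the boundary if there is one. Then $\psi(\mathbf b)-\psi(\mathbf a)=\int G\,\nabla f\wedge\nabla g$. By Stokes' theorem its modulus is at most $\int dt\,|\oint_{G=t}f\,dg|$. Almost every level set is a finite union of smooth closed curves, with total flux $\oint\mu^{-1}|\nabla G|=1$. The isoperimetric inequality for the image curves under $(f,g)$, followed by Cauchy-Schwarz, gives

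$$\Big|\oint f\,dg\Big|\le\frac1{4\pi}\Big(\oint\sqrt{|\nabla f|^2+|\nabla g|^2}\Big)^2\le\frac1{4\pi}\oint\frac{\mu(|\nabla f|^2+|\nabla g|^2)}{|\nabla G|}.$$

The coarea formula now yields Eq. (14).

On the sphere, shift $\psi$ so that $|\psi|\le1/4\pi$. Multiply the second form of Eq. (13) by $\kappa^{-1}\tan\kappa\psi$, where $\kappa=2\pi^2s$ and $0<s<1$. Integration gives

$$\int(1+\tan^2\kappa\psi)|\mathbf Z|^2\le\frac1\kappa\int|\tan\kappa\psi|\,|\mathbf Z||\nabla h|+\frac1\kappa\tan\frac{\pi s}2 .$$

The first term on the right is at most $\int\tan^2\kappa\psi\,|\mathbf Z|^2+H^2/4\kappa^2$. The partial fraction expansion of the tangent gives $\tan(\pi s/2)\le(\pi s/2)/(1-s^2)$. Therefore

$$\|\mathbf Z\|_2^2\le\inf_s\Big[\frac{H^2}{16\pi^4s^2}+\frac1{4\pi(1-s^2)}\Big]=\Big(\frac H{4\pi^2}+\frac1{2\sqrt\pi}\Big)^2 .$$

With Eqs. (10) and (12), this proves Eq. (5).

We now go back to the periodic cube, of side one, in any dimension $d\ge2$. Our goal is

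$$\|\mathbf Z\|_{d'}\le C(1+H)^{d-1}.\tag{15}$$

A *shell* is a set $a\le\rho\le b$, where $\rho$ is the periodic distance from some centre, $0\le a\le b$ and $0<b\le1/40$. Balls are the case $a=0$. Call the shell *quiet* if the $L^d$ norm of $\nabla h$ on $a/8\le\rho\le8b$ is at most a small constant $\varepsilon_0(d)$. We shall bound the $L^{d'}$ norm of $\mathbf Z$ by a constant on each quiet shell, regardless of how $\mu$ behaves elsewhere. We shall then cover the cube by $C(1+H^d)$ quiet shells.

Consider first a quiet ball. Rescale its radius to one, and write $B_\rho$ for the concentric ball of radius $\rho$. Multiply $\mu$ by a constant so that $h$ has mean zero on $B_8$, and renormalize $f$ and $g$. The estimates below are invariant under these changes.

Multiplying $h$ by a cut-off equal to one on $B_4$ gives a function whose gradient has $L^d$ norm at most $C\varepsilon_0$. By the Poincaré and John-Nirenberg inequalities, each of $m=\mu$ and $m=1/\mu$ therefore agrees on $B_4$ with a Muckenhoupt $A_2$ weight of bounded constant, and $\int_{B_4}m^2\le C$. We use two standard facts about such weights [9]. The first is

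$$\inf_{c_0}\int_{B_2}m(f-c_0)^2\le C\int_{B_2}m|\nabla f|^2 .\tag{16}$$

The second is that, for $\rho=1$ or $2$, a solution of $\nabla\cdot[m(\mathbf U-\nabla\xi)]=0$ in $B_\rho$ satisfies

$$\sup_{B_{\rho/2}}|\xi|\le C\Big(\int_{B_\rho}m|\xi|+\sup|\mathbf U|\Big).\tag{17}$$

Let $\mathbf U$ be smooth and supported in $B_1$, with $|\mathbf U|\le1$. Choose a periodic $\xi$ so that $\mathbf E=\mathbf U-\nabla\xi$ satisfies $\nabla\cdot(\mu\mathbf E)=0$. Thus $\mu\mathbf E$ is the current that a battery $\mathbf U$ drives through a medium of conductivity $\mu$. We have $\mathcal E(\xi)\le\int\mu|\mathbf U|^2\le C$. After subtracting a constant, Eqs. (16) and (17) give $|\xi|\le C$ on $B_1$. The maximum principle extends this bound to the whole cube.

Subtracting a constant from $f$ does not change $\mathbf Z$, so by Eq. (16) we may assume $\int_{B_1}\mu f^2\le C$. Testing $\nabla\cdot(\mu\mathbf E)=0$ against $f^2\xi$ gives

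$$J^2\equiv\int\mu f^2|\mathbf E|^2=\int\mu f^2\,\mathbf E\cdot\mathbf U+2\int\mu\xi f\,\mathbf E\cdot\nabla f\le CJ .$$

Consequently $\int\mathbf U\cdot\mathbf Z=\int\mathbf E\cdot\mathbf Z=\int\mu f\,\mathbf E\cdot\nabla g\le J\le C$. In the original units, on any quiet ball $B$ of radius $b$,

$$\int_B|\mathbf Z|\le Cb.\tag{18}$$

Next we show that, on any quiet shell $S$,

$$\|\mathbf Z\|_{L^{d'}(S)}\le C.\tag{19}$$

Every point of the outer collar $b\le\rho\le4b$ is the centre of a quiet ball of radius $b/64$. If $a>0$, the same holds for the inner collar $a/4\le\rho\le a$, with radius $a/64$. At most $C$ such balls cover the collars. Take a cut-off $\chi$ equal to one for $a/2\le\rho\le2b$, supported in $a/3\le\rho\le3b$, with $|\nabla\chi|\le C/\rho$. Then $\|\nabla\chi\|_d\le C$, and Eq. (18) gives $\int|\mathbf Z||\nabla\chi|\le C$.

For $d\ge3$ we use the Bourgain-Brezis inequality [10]: the transverse part $\mathbf Y_T$ of a smooth, compactly supported field on $\mathbb R^d$ obeys $\|\mathbf Y_T\|_{d'}\le C\|\nabla\wedge\mathbf Y\|_1$. For $\mathbf Y=\chi\mathbf Z$, Eq. (11) gives

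$$\|\mathbf Y_T\|_{d'}\le C\varepsilon_0\|\chi\mathbf Z\|_{d'}+C.$$

The longitudinal part of $\mathbf Y$ is the Coulomb field of the charge $\mathbf Z\cdot\nabla\chi$. On $S$, the charge in the outer collar produces a field of at most $Cb^{1-d}$. The charge in the inner collar has total zero, because $\nabla\cdot\mathbf Z=0$, so it produces at most $Ca\rho^{-d}$. Both fields are bounded in $L^{d'}(S)$. The supremum $M$ of the left side of Eq. (19) over all quiet shells is finite, and $\|\chi\mathbf Z\|_{d'}\le CM$. Hence $M\le C\varepsilon_0M+C$, which proves Eq. (19) for small $\varepsilon_0$.

For $d=2$, introduce the stream function on the disc $\rho\le4b$. Split it as $\psi_1+\psi_2$, where $\psi_1$ solves Eq. (13) with zero boundary values and $\nabla\cdot(\mu^{-1}\nabla\psi_2)=0$. By Eq. (14), $|\psi_1|\le1/2\pi$. By Eq. (18) and the Sobolev-Poincaré inequality, we can fix the constant in $\psi$ so that its mean square on the outer collar is at most $C$. The same is then true of $\psi_2$.

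Equation (17), with $m=1/\mu$ and Cauchy-Schwarz, now bounds $\psi_2$ on the circle $\rho=3b$. By the maximum principle, $|\psi|\le C$ inside that circle. Multiplying the second form of Eq. (13) by $\chi^2\psi$ gives $\|\chi\mathbf Z\|_2^2\le C\|\chi\mathbf Z\|_2+C$, and Eq. (19) follows.

We turn to the covering. Counting regions of small critical norm is Rozenblum's idea [11]. Balls alone do not suffice here, since $\nabla h$ may concentrate on an arbitrarily small scale. Shells overcome this, as do the rings of Ref. [12].

Order the points of the cube lexicographically by their interleaved binary digits, so that each dyadic cube is an interval in this order. Cut the cube into at most $1+H^d/\delta$ consecutive intervals, each of mass at most $\delta$ for the measure $|\nabla h|^dd^dr$. Let $X$ consist of one point from each. Any interval that misses $X$ has mass at most $2\delta$.

Call a shell *clear* if $X$ has no point with $a/16<\rho<16b$. For $a>0$, take the dyadic cubes of diameter in $(b/2,b]$ that meet $\rho\le8b$, and remove those of diameter in $(a/64,a/32]$ that meet $\rho\le a/16$. The remaining set contains $a/8\le\rho\le8b$ and consists of at most $C$ intervals. For a clear shell it misses $X$. So, for a small enough $\delta(d)$, clear shells are quiet. The case $a=0$ follows by letting $a\to0$.

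It remains to cover the complement of $X$ by $C|X|$ clear shells. List $X$ as $\mathbf z_1,\mathbf z_2,\dots$, choosing each point as far as possible from the set of its predecessors. Call that distance $\ell_j$, with $\ell_1=d$. Then $\ell_j$ is non-increasing, and $|\mathbf z_i-\mathbf z_j|\ge\min(\ell_i,\ell_j)$ for $i\ne j$. For $t\le d$, every point of $X$ is within $t$ of some $\mathbf z_j$ with $\ell_j\ge t$. Put $K=100d$, and consider a point $\mathbf r$ at distance $s>0$ from $X$. There are two cases.

(i) Some $j$ has $|\mathbf r-\mathbf z_j|\le Ks$ and $s/K\le\ell_j\le K^2s$. For a given $j$, all such points $\mathbf r$ lie within $K^2\ell_j$ of $\mathbf z_j$ and at least $\ell_j/K^2$ from $X$. They are covered by $C$ clear balls of radius $\ell_j/20K^2$.

(ii) Otherwise, consider the $\mathbf z_j$ within $Ks$ of $\mathbf r$ that have $\ell_j\ge s/K$. There is at least one. There is only one, since each has $\ell_j>K^2s>2Ks$. The set $Y$ of points of $X$ within $(K-1)s$ of $\mathbf r$ lies within $s/K$ of it. Thus

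$$\mathrm{diam}\,Y\le2s/K,\qquad\mathrm{gap}\,Y\equiv\mathrm{dist}(Y,X\setminus Y)\ge(K-3)s,\qquad s<d/K^2 .$$

Every point of $Y$ is at a distance between $s$ and $2s$ from $\mathbf r$. Hence the shell centred on a fixed point of $Y$, with $a=16\,\mathrm{diam}\,Y$ and $b=\min(\mathrm{gap}\,Y/16,\,1/40)$, is clear and contains $\mathbf r$.

Any two subsets with $\mathrm{gap}>\mathrm{diam}$ are nested or disjoint, since otherwise each would have a larger diameter than the other. So case (ii) uses at most $2|X|$ shells. Summing the $d'$-th power of Eq. (19) over the cover proves Eq. (15).

For $d=2$, Eqs. (10), (12) and (15) give the upper bound in Result 1. For $d\ge3$ we still need

$$H\le C\|\mathbf V\|_d .\tag{20}$$

We obtain it by comparison with harmonic functions, in the manner of Ref. [13]. Extend all fields periodically, and let $\langle\cdot\rangle_B$ denote the spatial mean on $B$. Fix a point and put $s=d-\frac12$. Let $G_h$ and $G_V$ be the suprema of $\langle|\nabla h|^s\rangle_B^{1/s}$ and $\langle|\mathbf V|^2\rangle_B^{1/2}$ over balls containing the point. We claim that, for $0<\theta\le1/4$ and any ball $B_{\theta R}$ containing it,

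$$\inf_{\mathbf c}\langle|\nabla h-\mathbf c|\rangle_{B_{\theta R}}\le C\theta G_h+C_\theta G_V.\tag{21}$$

Testing stationarity against $\chi^2/\mu$, for a cut-off $\chi$ on $B_{2\theta R}$, gives $\langle|\nabla h|^2\rangle_{B_{\theta R}}\le CG_V^2+C(\theta R)^{-2}$. This proves the claim when $RG_h\ge\theta^{-2}$.

Otherwise, choose a concentric sphere of radius $\rho\in[R,2R]$ on which the mean of $|\nabla h|^s$ is at most $CG_h^s$. Since $s>d-1$, Morrey's inequality shows that $h$ varies by at most $C\theta^{-2}$ on this sphere. Let $\mu_0=e^{h_0}$ be the harmonic function in $B_\rho$ with the boundary values of $\mu$, so that $\max\mu_0\le C_\theta\min\mu_0$. Put $v=h-h_0$, and test stationarity against $e^{-v}-1$. As $\int\nabla\mu_0\cdot\nabla v=0$, we obtain

$$\int_{B_\rho}\mu_0|\nabla v|^2=\int_{B_\rho}\mu_0\mathbf V\cdot\nabla v,$$

and so $\langle|\nabla v|^2\rangle_{B_\rho}\le C_\theta G_V^2$. Harnack's inequality and the derivative estimates for positive harmonic functions give

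$$\sup_{B_{R/4}}|\nabla\nabla h_0|\le CR^{-1}\langle|\nabla h_0|\rangle_{B_{R/2}}\le CR^{-1}(G_h+C_\theta G_V),$$

with $C$ independent of $\theta$. These two bounds prove Eq. (21).

The Fefferman-Stein inequality [14] bounds the $L^d$ norm of a periodic function of mean zero by $C$ times the $L^d$ norm of its maximal mean oscillation. Since $d>s$ and $d>2$, the Hardy-Littlewood maximal theorem gives $\|G_h\|_d\le CH$ and $\|G_V\|_d\le C\|\mathbf V\|_d$. Hence $H\le C\theta H+C_\theta\|\mathbf V\|_d$. A small $\theta$ yields Eq. (20), and with it Eq. (3).

To show that the bounds are attained, we use the potential to confine particles to a narrow channel, and the transverse flow to drive them along it. Separation of variables will lead to an eigenvalue problem for a symmetric bilinear form

$$a_\nu(F,\tilde F)=e(F,\tilde F)+\int(iW-\nu)F\tilde F\,dm .$$

Here $W$ is real and bounded, and $e$ is real, non-negative and closed in $L^2(dm)$. Its domain is $\mathbb C\eta\oplus\mathcal H_0$, with $\eta$ real and $\mathcal H_0$ a closed subspace invariant under conjugation. Write $\|F\|_e^2=e(F,\bar F)$, and let $\nu_0$ be the root of $a_\nu(\eta,\eta)=0$. Suppose that, for some $\gamma>0$, all $F\in\mathcal H_0$ and all $|\nu-\nu_0|\le\tau$,

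$$\gamma\int|F|^2dm\le\|F\|_e^2,\quad\mathrm{Re}\,\nu\le\tfrac23\gamma,\quad|a_\nu(\eta,F)|\le\sigma\|F\|_e,\quad3\sigma^2\le\tau\int\eta^2dm.\tag{22}$$

Then this disc contains an eigenvalue. Indeed $\mathrm{Re}\,a_\nu(F,\bar F)\ge\|F\|_e^2/3$ on $\mathcal H_0$. The Lax-Milgram lemma gives $F_\nu\in\mathcal H_0$, continuous in $\nu$, with $\|F_\nu\|_e\le3\sigma$ and $a_\nu(\eta+F_\nu,\cdot)=0$ on $\mathcal H_0$. The remaining equation is $\nu=\nu_0+a_\nu(F_\nu,\eta)/\int\eta^2dm$, and Brouwer's theorem solves it in the disc.

For the periodic cube, write $\mathbf r=(r_1,\mathbf t)$ with $\mathbf t\in[-\frac12,\frac12]^{d-1}$. For $0<w\le1/4$ and $k=2d+2$, take

$$\varrho^2=w^2+\sum_j\sin^2\pi t_j,\qquad\mu\propto\varrho^{-k},\qquad\mathbf V_2=\nabla\ln\mu,\qquad\mathbf V_1=U(w/\varrho)^k\hat{\mathbf e}_1,$$

with $\int\mu=1$. Then $P_2^d\le C/w$ and $P_1^d\le CU^dw^{d-1}$. Modes $n=\mu e^{2\pi ir_1}F(\mathbf t)$ have $\lambda=-4\pi^2-\nu$, with $dm=\mu\,d^{d-1}t$, $e=\int\nabla F\cdot\nabla\tilde F\,dm$ and $W=2\pi|\mathbf V_1|$.

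Take $\eta=1$, and let $\mathcal H_0$ consist of functions with zero Lebesgue mean on $|\mathbf t|<w$. These satisfy

$$\int\varrho^{-2}|F|^2dm\le C\|F\|_e^2 .\tag{23}$$

To see this, replace $\varrho$ by the comparable $\varrho_0=(w^2+|\mathbf t|^2)^{1/2}$. The field $\mathbf t\varrho_0^{-k-2}$ points outwards on the faces of the cube. Its divergence is at most $-\varrho_0^{-k-2}$ for $|\mathbf t|\ge w$, and at most $(d-1)\varrho_0^{-k-2}$ everywhere. Integration by parts gives

$$\int\varrho_0^{-k-2}|F|^2\le d\int_{|\mathbf t|<w}\varrho_0^{-k-2}|F|^2+2\int\varrho_0^{-k-1}|F||\nabla F| .$$

Poincaré's inequality on $|\mathbf t|<w$ and Cauchy-Schwarz then give Eq. (23).

We may thus take $\gamma$ to be a small constant. The number $\nu_0$ is imaginary, with $cU\le|\nu_0|\le2\pi U$. Choose $\tau=\frac12\min(\gamma,|\nu_0|)$. Since $\int\varrho^2dm\le Cw^2$, Eq. (23) allows $\sigma=CUw$. All of Eq. (22) holds when $Uw$ is below a small constant, and then $Q\ge cU$.

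For $\bar P_2$ above a constant, choose $w=C\bar P_2^{-d}$ and then $U=c\bar P_1\bar P_2^{d-1}$ with $c$ small. This gives $P_j\le\bar P_j$, and $Uw$ is small because $\bar P_1\le2\bar P_2$. Equation (4) follows. For smaller $\bar P_2$, uniform flow of speed $\bar P_1$ along an axis has $Q\ge\bar P_1/2\pi$. This completes Result 1.

For the constant in Result 2, we bend the channel into a ring and optimize its profile. Take a disc of radius $3/2$, with polar coordinates $(r,\vartheta)$. Let $p(t)$ be the probability density proportional to $(1+t^2)^{-1}(1+t^2/R^2)^{-2}$. Constants may now depend on $R$.

Let $t(r)$ be smooth and non-decreasing, equal to $r-1$ for $|r-1|\le1/4$ and locally constant for $|r-1|\ge1/3$. Let $\eta(r)$ be a cut-off equal to one on the first range and zero on the second. Put

$$\mu=w^{-1}p(t(r)/w),\qquad W=\alpha\mu\eta,\qquad\mathbf V_2=\nabla\ln\mu,\qquad\mathbf V_1=rW\hat{\mathbf e}_\vartheta .$$

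Both fields are smooth and supported inside the disc. Modes $n=\mu e^{i\vartheta}F(r)$, with $F(3/2)=0$, have $\lambda=-\nu$, where $dm=\mu r\,dr$ and $e=\int(F'\tilde F'+r^{-2}F\tilde F)\,dm$. As $w\to0$ at fixed $\alpha>0$, we have $\int\eta^2dm\to1$, $\mathrm{Re}\,\nu_0\to1$, and

$$w\,\mathrm{Im}\,\nu_0\to\alpha\int p^2,\qquad wP_1^2\to2\pi\alpha^2\int p^2,\qquad wP_2^2\to2\pi\int(p'/p)^2 .$$

Take $\mathcal H_0=\{F(1)=0\}$. Since $\mu$ does not increase away from $r=1$, Cauchy-Schwarz gives

$$\mu r|F(r)|^2\le\max(1,r)\,|r-1|\,\Big|\int_1^r|F'|^2dm\Big| .\tag{24}$$

Integrating this, and using $r^{-2}\ge1$ for $r<1$, shows that we may take $\gamma=3$. Where $1/4\le|r-1|\le1/3$ we have $\mu\le Cw^5$. Equation (24) therefore also gives

$$\int\eta|F|\,dm\le C\|F\|_e\int_{2/3}^{4/3}(|r-1|\mu)^{1/2}dr\le Cw\|F\|_e .$$

For $|\nu-\nu_0|\le1/2$ we have $|W|+|\nu|\le C(1+\alpha/w)$, so we may take $\sigma=C(\alpha+w)$. For small $\alpha$ and $w$, Eq. (22) holds with $\tau=4\sigma^2$. Thus

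$$\liminf_{w\to0}\frac Q{P_1P_2}\ge\frac1{2\pi(1+C\alpha^2)}\left(\frac{\int p^2}{\int(p'/p)^2}\right)^{1/2}.$$

As $R\to\infty$, the two integrals tend to their values for the Cauchy density, $1/2\pi$ and $2\pi$. We choose $R$ first and then $\alpha$. For each $0<\delta<1$ there is therefore a $\beta_\delta>0$ such that, for any $0<\beta\le\beta_\delta$, some family of rings has

$$P_2\to\infty,\qquad P_1/P_2\to\beta,\qquad Q\ge(1-\delta)\frac{P_1P_2}{4\pi^2}\qquad(w\to0).\tag{25}$$

This completes Result 2.

Finally we consider the ensemble (6). The large deviation principle for Gaussian measures [15] applies in the space of continuous fields on the closed disc. It states that $-\epsilon\ln\mathrm{Prob}$ is asymptotically at least the infimum of the rate on a closed set, and at most that infimum on an open set. The rate of a field is the least value of

$$I=\frac1{8\pi^2}\Big(\frac{P_1^2}{\Gamma_1}+\frac{P_2^2}{\Gamma_2}\Big)\tag{26}$$

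among its square-integrable extensions to the plane with wavevectors $|\mathbf k|\le\Lambda$. If $\Gamma_2=0$, only extensions with $P_2=0$ are allowed.

The set $\{Q>q\}$ is open and the set $\{Q\ge q\}$ is closed. Indeed, a normalized eigenfunction has $x\le-\|\nabla n\|_2^2+\|\mathbf V\|_\infty\|\nabla n\|_2$ and $|y|\le\|\mathbf V\|_\infty\|\nabla n\|_2$. The eigenvalues with $|y|\ge q|x|/2$ therefore stay bounded when $\mathbf V$ does. Eigenvalues in a bounded region depend continuously on $\mathbf V$, and all have $x<0$ by the maximum principle.

Equation (26) implies $P_1^2\le8\pi^2\Gamma_1I$ and $P_1P_2\le4\pi^2\sqrt{\Gamma_1\Gamma_2}\,I$. Inserting these in Eq. (5) proves Eq. (7), and hence the first inequality in Eq. (8).

For the last inequality, take a ring from Eq. (25). For large $q$, continuity in $w$ lets us arrange $P_1P_2=4\pi^2(q+1)/(1-\delta)$, so that $Q>q$. Truncating the Fourier transform of this flow at $\Lambda$ does not increase $I$. The truncations converge uniformly as $\Lambda\to\infty$, so eventually they also have $Q>q$. With $\beta_0=\sqrt{\Gamma_1/\Gamma_2}$ and $\beta=\min(\beta_0,\beta_\delta)$, this gives Eq. (8) with

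$$A=\inf_{0<\delta<1}\frac{\beta/\beta_0+\beta_0/\beta}{2(1-\delta)} .$$

This is finite and tends to one as $\beta_0\to0$, which completes Result 3.

The longitudinal strength, which is absent from the mean-field boundary of Ref. [1], thus enters the tail on the same footing as the transverse one. The two findings are compatible: Result 3 concerns rare flows in a finite two-dimensional sample, and does not determine the eigenvalue density of the infinite medium. We have also left open the optimal order of $Q$ when $P_1\gg1+P_2$, and the exact rate in Eq. (8) at fixed $\Gamma_1/\Gamma_2$.

---

[1] J. T. Chalker and Z. J. Wang, Phys. Rev. Lett. **79**, 1797 (1997); Phys. Rev. E **61**, 196 (2000).

[2] A. V. Izyumov and B. D. Simons, cond-mat/9910163; F. M. Marchetti and B. D. Simons, cond-mat/0110467.

[3] H. C. Wente, J. Math. Anal. Appl. **26**, 318 (1969).

[4] J.-F. Bony and L. Michel, J. Spectr. Theory **14**, 1383 (2024).

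[5] N. Dmitriev and E. Dynkin, Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167 (1946).

[6] N. Ohga, S. Ito, and A. Kolchinsky, Phys. Rev. Lett. **131**, 077101 (2023).

[7] A. Kolchinsky, N. Ohga, and S. Ito, arXiv:2605.15884.

[8] S. Chanillo and Y. Y. Li, Manuscripta Math. **77**, 415 (1992); F. Bethuel and J.-M. Ghidaglia, J. Math. Pures Appl. **72**, 441 (1993); P. Topping, Comment. Math. Helv. **72**, 316 (1997).

[9] E. B. Fabes, C. E. Kenig, and R. P. Serapioni, Commun. Partial Diff. Eq. **7**, 77 (1982); J. Heinonen, T. Kilpeläinen, and O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations* (Oxford, 1993).

[10] J. Bourgain and H. Brezis, J. Eur. Math. Soc. **9**, 277 (2007); L. Lanzani and E. M. Stein, Math. Res. Lett. **12**, 57 (2005).

[11] G. V. Rozenblum, Dokl. Akad. Nauk SSSR **202**, 1012 (1972).

[12] A. Cohen, R. DeVore, P. Petrushev, and H. Xu, Amer. J. Math. **121**, 587 (1999).

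[13] T. Iwaniec, Studia Math. **75**, 293 (1983).

[14] C. Fefferman and E. M. Stein, Acta Math. **129**, 137 (1972).

[15] J.-D. Deuschel and D. W. Stroock, *Large Deviations* (Academic Press, Boston, 1989), Sec. 3.4.
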